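# EXACT ASYMPTOTICS OF SAMPLE AVERAGE APPROXIMATION FOR GENERIC STOCHASTIC MULTIOBJECTIVE PROBLEMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the asymptotic error of sample average approximation (SAA) for generic nonconvex stochastic multiobjective optimization problems with complementarity constraints (SMOPCC). The abstract constraint set is compact, convex and semi-algebraic. The integrands are sufficiently smooth, with derivatives dominated by a variable that has an exponential moment. "Generic" means that the results hold after almost any polynomial of a fixed degree is added to the data, provided the resulting problem is feasible; for M-stationary points an affine map suffices. For the M-stationary set, the Pareto set and the Pareto front, the Hausdorff distance between the solution sets of nearby problems is shown to be, to first order, a seminorm of the difference of their data. Consequently, the Hausdorff error of SAA with $N$ samples, multiplied by $\sqrt N$, converges in distribution to the supremum of a Gaussian process. If the largest variance $\sigma^2$ of this process is positive, an error above $\epsilon$ has probability $\exp(-(1+o(1))N\epsilon^2/2\sigma^2)$ as $\epsilon\to0$ and $N\epsilon^2\to\infty$. No consistent estimator has a better constant in this exponent, and SAA is locally asymptotically minimax.

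**Key words:** *SMOPCC, sample average approximation, M-stationary points, Pareto set, limit distribution, asymptotic efficiency.*

**Mathematics Subject Classification:** *90C15, 90C29, 90C31, 90C33.*

## 1 Introduction

Decisions with conflicting objectives are often subject to both random data and an equilibrium condition. A standard model is the SMOPCC

$$\begin{array}{ll}\min & \mathbb E_P[f(z,\xi)]\\ \text{s.t.} & z\in Z,\\ & 0\le \mathbb E_P[G(z,\xi)]\perp \mathbb E_P[H(z,\xi)]\ge0.\end{array}\tag{1.1}$$

Here $f$ has $s$ components and $G,H$ have $m$ each. Throughout, $Z\subset\mathbb R^n$ is nonempty, compact, convex and semi-algebraic. SAA replaces $P$ by the empirical measure $P^N$ of an independent sample of size $N$. Since the solutions usually form a continuum, we measure the error by the Hausdorff distance.

For one objective and an isolated regular solution, the limit distribution of SAA and its optimality are well understood [9, 12]. Less is known for several objectives. Fliege and Xu [10] obtain exponential convergence of SAA solutions, and Bonnel and Collonge [5] prove Hausdorff consistency under strict convexity. Li, Wang and Chen [14] have recently given finite-sample bounds for a stationarity residual. Convergence of the stationary points of (1.1) is studied by Lin, Zhang and Liang [15].

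The closest work is that of Liu and Liang [16], which builds on [17]. Their Theorem 4.2 gives an exponential bound on the probability that an SAA M-stationary point lies far from the true stationary set. This bound is one-sided, and its exponent is not shown to be sharp. It also rests on a metric regularity hypothesis that cannot hold when $m\ge1$ (Remark 4.5).

Our aim is to replace that bound by exact asymptotics for the whole solution set. The classical delta method does not apply directly, because these sets may have corners, self-intersections and jumps between local fronts. Molchanov's limit theorem [19] treats the Hausdorff error of level sets. The generic stratification theory of Smale and Wan, surveyed in [18], describes local Pareto sets but gives no error asymptotics. Daniilidis and Pang [7] prove generic Lipschitz continuity for semi-algebraic families, whereas sampling perturbs smooth data in infinitely many directions.

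Our results concern feasible problems with $C^k$ data, where $k$ depends only on $n,s,m$. They hold after almost any polynomial map of degree at most $r$ is added to the data. We take $r=1$ for M-stationary points and $r=3(n+1)(2n+1)$ for Pareto sets and fronts. The contributions are as follows.

1. The Hausdorff distance between solution sets has a first order expansion, uniform over small $C^3$ perturbations of objectives and constraints. Its leading term is a seminorm (Theorem 3.10).
2. Under an exponential moment condition on the integrands, we find the limit distribution of the Hausdorff error of SAA and the exact exponent of its small deviations (Theorem 4.3).
3. Under the same conditions, SAA is optimal in the senses of Bahadur and of Hájek and Le Cam (Theorem 4.4).

We know of no earlier limit law, exact exponent or efficiency bound for these sets in nonconvex problems. No constraint qualification, error bound or convexity of the data is assumed. In exchange, we need more smoothness than [16], we do not compute $k$, and we exclude a null set of problems. Some exclusion is unavoidable (Remark 4.6).

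Several ideas are borrowed. Passing from polynomial to smooth data by approximation and complexity bounds is Yomdin's method [23]. We also use the selection argument of [6], Kergin interpolation [11] and Kirchheim's metric differentiability [1, 13].

Section 2 collects the definitions and tools. Section 3 proves the expansion, and Section 4 applies it to empirical measures.

## 2 Preliminaries

We write $d(x,A)$ for the Euclidean distance to a set, $\mathbb D(A,A')=\sup_{x\in A}d(x,A')$, and $\mathbb H(A,A')=\max\{\mathbb D(A,A'),\mathbb D(A',A)\}$. By convention $d(x,\emptyset)=\infty$ and $\mathbb D(\emptyset,A')=0$. Lipschitz continuity of set-valued mappings refers to $\mathbb H$. Open balls are written $\mathcal B(y,\rho)$, and $|\cdot|$ is the maximum norm, applied to the coefficients in the case of a polynomial.

Fix a bounded open convex set $O\supset Z$. Let $C^l$ be the space of $l$ times continuously differentiable maps $O\to\mathbb R^{s+2m}$, and put
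$$\|h\|_l=\max_{i\le l}\max_{z\in Z}\|h^{(i)}(z)\|.$$
Polynomials are dense for this seminorm. More precisely, if $\phi\in C^k$ and $l\le k$, then for every $D\ge k$ there is a polynomial $p$ of degree at most $D$ with
$$\|\phi-p\|_l\le C_\phi D^{l-k}.\tag{2.1}$$
This is [2, Theorem 1], applied after multiplication by a cutoff function.

### 2.1 Optimal solutions and stationary points

Put $K=\{(y,y')\in\mathbb R^m\times\mathbb R^m:0\le y\perp y'\ge0\}$. For deterministic data $\psi=(f,g)$ with $g=(G,H)$, the feasible set is $\mathcal F(\psi)=\{z\in Z:g(z)\in K\}$.

A feasible $z$ is *Pareto optimal* if no feasible $x$ has $f(x)\le f(z)$ and $f(x)\ne f(z)$. It is *weakly Pareto optimal* if no feasible $x$ has $f_i(x)<f_i(z)$ for all $i$. These points form the sets $S_o(\psi)$ and $\bar S_o(\psi)$. Their images under $f$ are the fronts $\vartheta(\psi)$ and $\bar\vartheta(\psi)$.

A feasible $z$ is *M-stationary*, written $z\in S_s(\psi)$, if
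$$0\in\nabla f(z)\tau+\nabla g(z)\nu+\mathcal N_Z(z)\quad\text{for some }\tau\ge0,\ \textstyle\sum_i\tau_i=1,\ \nu\in\mathcal N_K(g(z)).\tag{2.2}$$
Here $\mathcal N$ is the limiting normal cone. With $\nu=-(u,v)$, this is the definition in [16].

For (1.1) we write $\phi(z,\xi)=(f,G,H)(z,\xi)$ and $\phi_Q=\mathbb E_Q[\phi(\cdot,\xi)]$, and we abbreviate $S(\phi_Q)$ to $S(Q)$.

### 2.2 Lipschitz mappings and interpolation

A set has *complexity* $(n_0,n_1,D)$, with $D\ge2$, if it is defined by a prenex first order formula over $\mathbb R$ with at most $n_0$ variables and at most $n_1$ polynomials of degree at most $D$. By effective quantifier elimination [4, Chapter 14], such a set meets each line parallel to an axis in at most $CD^{\gamma_0}$ intervals, some possibly points. The exponent $\gamma_0$ depends only on $n_0$, and $C$ only on $n_0,n_1$.

The first lemma is a quantitative form of the generic continuity in [7].

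**Lemma 2.1.** *Let $\Gamma:\mathbb R^M\rightrightarrows Z$, and let $\Sigma\subset\mathbb R^M$ be a null set. Suppose that $\Sigma$ and the graph of $\Gamma$ have complexity $(n_0,n_1,D)$. There are a positive integer $\gamma=\gamma(n_0)$ and a constant $C=C(n_0,n_1,Z)$ with the following property. For each $\lambda\ge1$ and all $a\in[-1,1]^M$ outside a set of measure at most $CD^\gamma/\lambda$, the cube $\{a':|a'-a|\le1/\lambda\}$ misses $\Sigma$, and $\Gamma$ is $\lambda$-Lipschitz on it.*

*Proof.* Each set below is defined by a formula built from boundedly many copies of the given ones, with the numerical parameters as coefficients. So these sets share a bound $\Theta\le CD^{\gamma_0}$ for the number of intervals on lines parallel to an axis. Put $\lambda'=\lambda/M$.

Restrict $\Gamma$ to such a line, with coordinate $t$. For $\epsilon\ne0$ let
$$E_\epsilon=\{t:\mathbb D(\Gamma(t),\Gamma(t+\epsilon))>\lambda'|\epsilon|\}.$$
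For $t\in E_\epsilon$, let $\zeta(t)$ be the lexicographically first $z\in\operatorname{cl}\Gamma(t)$ with $d(z,\Gamma(t+\epsilon))\ge\lambda'|\epsilon|$.

Suppose $t,t+\epsilon,\dots,t+l\epsilon\in E_\epsilon$. Consecutive values of $\zeta$ are at least $\lambda'|\epsilon|$ apart. Each set $\{\zeta_i>y\}$ has at most $\Theta$ components, so along this progression $\zeta_i$ crosses each level $y$ at most $2\Theta$ times. Integration over $y$ gives $l\lambda'|\epsilon|\le2n\Theta\operatorname{diam}Z$. Hence $E_\epsilon$ has measure at most $\Theta(2n\Theta\operatorname{diam}Z/\lambda'+|\epsilon|)$.

Call $t$ bad if $\limsup_{\epsilon\to0}\mathbb H(\Gamma(t),\Gamma(t+\epsilon))/|\epsilon|>\lambda'$. By semi-algebraicity, a bad $t$ lies in $E_\epsilon\cup E_{-\epsilon}\cup(E_\epsilon+\epsilon)\cup(E_{-\epsilon}-\epsilon)$ for all small $\epsilon>0$. By Fatou's lemma, the bad points of the line have measure at most $C\Theta^2/\lambda$.

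Let $E$ consist of the points of $[-2,2]^M$ that lie in $\Sigma$ or are bad in some coordinate direction. Its measure is at most $C\Theta^2/\lambda$. Thicken $E$ by $1/\lambda$ along each axis in turn. Each step adds measure at most $C\Theta/\lambda$. If $a$ is outside the resulting set, its cube misses $E$. Then $\Gamma$ is $\lambda'$-Lipschitz on every segment of the cube parallel to an axis, and therefore $\lambda$-Lipschitz on the cube. □

**Lemma 2.2** (Nadler [20])**.** *Let $\Gamma:Z\rightrightarrows Z$ be closed-valued and $\frac12$-Lipschitz. Then $\operatorname{Fix}\Gamma=\{y:y\in\Gamma(y)\}$ is closed, and $d(z,\operatorname{Fix}\Gamma)\le2d(z,\Gamma(z))$ for all $z\in Z$.*

*Proof.* Closedness is immediate. If $\Gamma(z)\ne\emptyset$, put $z_0=z$ and let $z_{l+1}$ be a point of $\Gamma(z_l)$ nearest to $z_l$. Each step is at most half as long as the preceding one, and the limit is a fixed point. □

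**Lemma 2.3** (Kirchheim [13]; see also [1])**.** *Let $u_1,u_2,\dots$ be real functions on an open subset of $\mathbb R^M$ that have, locally, a common Lipschitz constant. At almost every $a$ they are all differentiable, and for all $q,q'\in\mathbb R^M$,*
$$\lim_{t\downarrow0}t^{-1}\sup_i|u_i(a+tq)-u_i(a+tq')|=\sup_i|u_i'(a)(q-q')|.$$

*Proof.* Put $m_v=\sup_i|u_i'(\cdot)v|$. Let $a$ be a point of differentiability of every $u_i$ and a Lebesgue point of $m_v$ for every rational $v$. The lower bound is clear. For the upper bound we may assume that $v=q-q'$ is rational. For almost every $b$ with $|b|\le\eta$,
$$\sup_i|u_i(a+tq+tb)-u_i(a+tq'+tb)|\le t\int_0^1m_v(a+tq'+tb+\theta tv)\,d\theta.$$
The average of the right side over $b$ is $tm_v(a)+o(t)$. The left side is within $O(\eta t)$ of its value at $b=0$. Let $t\to0$ and then $\eta\to0$. □

The last lemma is Newton's form of Kergin interpolation [11].

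**Lemma 2.4.** *Let $h\in C^{l+2}$ and $y_1,\dots,y_l\in Z$. There are a polynomial $\pi$ of degree less than $l$ and a map $R$, whose values are $l$-linear maps, such that*
$$h(x)=\pi(x)+R(x)[x-y_1,\dots,x-y_l].$$
*Moreover $\|R\|_2\le\|h\|_{l+2}$ and $|\pi|\le C\|h\|_l$, with $C$ independent of $h$ and of the nodes.*

*Proof.* Put $R_0=h$ and $R_i(x)=\int_0^1R_{i-1}'(y_i+\theta(x-y_i))\,d\theta$. Then $R_{i-1}(x)=R_{i-1}(y_i)+R_i(x)[x-y_i]$. Substitute repeatedly and take $R=R_l$. Since $Z$ is convex, $\|R_i\|_{i'}\le\|h\|_{i+i'}$, which gives both bounds. □

## 3 Stability of SMOPCC

Put $L=(n+1)(2n+1)$. We treat two cases in parallel:

- **(S)** $S=S_s$, with $r=1$ and $j=1$;
- **(O)** $S$ is one of $S_o,\bar S_o,\vartheta,\bar\vartheta$, with $r=3L$ and $j=2$.

Accordingly, $\bar S$ stands for $S_s$, $\bar S_o$ or $\bar\vartheta$. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^{s+2m}$ of degree at most $r$. Let $\mathbf e$ be the vector with $s$ ones followed by $2m$ zeros.

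Write $T_yh$ for the first order Taylor polynomial of $h$ at $y$. For a list $X=(x_1,\dots,x_l)$ of points of $Z$ with $0\le l\le L$, put
$$w_{X,y}(x)=\|x-y\|^2\prod_{i=1}^l\|x-x_i\|^2.$$
In case (O), apply Lemma 2.4 with each $x_i$ taken twice, and replace $R$ by $T_yR$. This gives $I_{X,y}h\in\mathcal P$. For $x,y\in Z$ we have
$$\|h(x)-I_{X,y}h(x)\|\le\|h\|_r\,w_{X,y}(x),\qquad\|h(x)-T_yh(x)\|\le\|h\|_2\|x-y\|^2.\tag{3.1}$$
Taking each node three times shows that, in case (O), elements of $\mathcal P$ attain any prescribed derivatives up to order two at $L$ points.

Fix $c\ge2(1+\operatorname{diam}Z)$, depending only on $n,s,m,Z$, such that the following hold for $y\in Z$:

- $y\mapsto T_yh$ is bounded by $c\|h\|_1$ and is $c\|h\|_2$-Lipschitz;
- $y\mapsto I_{X,y}h$ is bounded by $c\|h\|_r$ and is $c\|h\|_r$-Lipschitz;
- $y\mapsto w_{X,y}\mathbf e$ is bounded by $c$ and is $c$-Lipschitz.

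Given $B,\lambda\ge1$, set
$$\beta=cB\lambda,\qquad\delta=\frac1{14Lc\beta\lambda}.$$
For data $\psi=(f,g)$ and $z\in Z$, define
$$\mu_{\psi,z}(x)=\max_i(f_i(x)-f_i(z))+\beta d(g(x),K),\qquad W(\psi)=\{z\in\mathcal F(\psi):\mu_{\psi,z}\ge0\text{ on }Z\}.$$
The set $W(\psi)$ is closed and contained in $\bar S_o(\psi)$. For a scalar function $\pi$,
$$\mu_{\psi+\pi\mathbf e,z}=\mu_{\psi,z}+\pi-\pi(z).\tag{3.2}$$
If $\|\psi'(x)-\psi(x)\|\le\omega(x)$ on $Z$ and $\omega(z)=0$, then $z$ is feasible for both data or for neither, and
$$|\mu_{\psi',z}-\mu_{\psi,z}|\le2\beta\omega\quad\text{on }Z.\tag{3.3}$$

Call $z\in W(\psi)$ *degenerate* if there are $x_1,\dots,x_L\in Z$, not necessarily distinct, with the following property. For each $l=1,\dots,L$, the ratio $\mu_{\psi,z}/w_{(x_1,\dots,x_{l-1}),z}$ tends to zero along some sequence in $Z$ that converges to $x_l$ and on which the denominator is positive.

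**Definition 3.1.** A map $\phi_0\in C^{r+1}$ with $\|\phi_0\|_1\le B-1$ is a *$\lambda$-model* if the following hold on the cube $\{a\in\mathcal P:|a|\le1/\lambda\}$.

- The mapping $a\mapsto\mathcal F(\phi_0+a)$ is $\lambda$-Lipschitz.
- In case (S), so is $a\mapsto S_s(\phi_0+a)$.
- In case (O), so is $a\mapsto W(\phi_0+a)$, and no $\phi_0+a$ has a degenerate point.

These conditions involve only finitely many parameters. The next two subsections show that they control arbitrary perturbations.

### 3.1 Optimal solutions

Throughout this subsection we are in case (O).

**Lemma 3.2.** *For polynomial data $p$, the set of $a\in\mathcal P$ for which $p+a$ has a degenerate point is null.*

*Proof.* The set is semi-algebraic. Let $\Pi$ be the space of scalar polynomials of degree at most $r$, and let $M=\dim\Pi$. Since $p$ is arbitrary, by Fubini's theorem it suffices to show that the $\pi\in\Pi$ for which $p+\pi\mathbf e$ has a degenerate point form a set of dimension less than $M$.

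Write $\mu^\pi=\mu_{p,z}+\pi-\pi(z)$. At a degenerate point, $z,x_1,\dots,x_L$ are zeros of $\mu^\pi\ge0$. This list has $(n+1)(2n+1)+1$ entries. So either it contains $n+2$ distinct points, or some point occurs at least $2n+2$ times.

For the first alternative, fix $z$ and let $\Sigma_z$ be the set of such $\pi$. It lies in $\mathcal C_z=\{\pi:\mu^\pi\ge0\text{ on }Z\}$. At each $\pi\in\Sigma_z$, there are $n+1$ linearly independent functionals $\pi'\mapsto\pi'(x_l)-\pi'(z)$ that attain their minimum over $\mathcal C_z$ at $\pi$. They vanish on the tangent space at $\pi$ of any smooth manifold contained in $\Sigma_z$ and passing through $\pi$. Thus $\dim\Sigma_z\le M-n-1$, and the union over $z$ has dimension less than $M$.

In the second alternative, the last occurrence of the repeated point $\bar x$ gives
$$\mu^\pi\ge0\text{ on }Z,\qquad\liminf_{x\to\bar x,\ x\in Z\setminus\{\bar x\}}\frac{\mu^\pi(x)}{\|x-\bar x\|^{4n+2}}=0.\tag{3.4}$$
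Fix $(z,\bar x)$, and let $V$ be spanned by $\|x-\bar x\|^{2i}$ for $1\le i\le2n+1$. Suppose that $\pi$ and $\pi+v$ both satisfy (3.4), with $0\ne v\in V$. Evaluation at $\bar x$ gives $v(z)=0$, so $\mu^{\pi+v}=\mu^\pi+v$. After exchanging the two polynomials if necessary, the lowest nonzero coefficient of $v$ is positive. Then $\mu^{\pi+v}\ge v$ contradicts (3.4).

So the solutions of (3.4) inject into $\Pi/V$ and have dimension at most $M-2n-1$. The union over $(z,\bar x)$ again has dimension less than $M$. □

**Lemma 3.3.** *If $\phi_0$ is a $\lambda$-model and $\|\psi-\phi_0\|_1\le1/(2\lambda)$, then $W(\psi)=\bar S_o(\psi)$.*

*Proof.* We may assume that $\psi=(f,g)=\phi_0+h$ is feasible. Regard $h(y)$ as a constant element of $\mathcal P$. The mapping $\Gamma(y)=\mathcal F(\phi_0+h(y))$ is $\frac12$-Lipschitz, and $\operatorname{Fix}\Gamma=\mathcal F(\psi)$.

Let $x\in Z$ and $\rho=d(g(x),K)$. If $\rho\le1/(2\lambda)$, then $x\in\mathcal F(\phi_0+h(x)+b)$ for a constant $b$ of norm $\rho$. So $d(x,\Gamma(x))\le\lambda\rho$, and Lemma 2.2 gives $d(x,\mathcal F(\psi))\le2\lambda\rho$. If $\rho>1/(2\lambda)$, this distance is at most $2\lambda\rho\operatorname{diam}Z$. In both cases some feasible $\tilde x$ satisfies $\|x-\tilde x\|\le c\lambda\rho$.

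Each $f_i$ is $B$-Lipschitz on $Z$. For $z\in\bar S_o(\psi)$ we therefore get $\mu_{\psi,z}(x)\ge\max_i(f_i(\tilde x)-f_i(z))\ge0$. □

**Lemma 3.4.** *Let $\phi_0$ be a $\lambda$-model, $|a|\le1/(2\lambda)$, $\|h\|_r\le\delta$ and $z\in W(\phi_0+a+h)$. There is a list $X$ of fewer than $L$ points such that*
$$\mu_{\phi_0+a+h,z}\ge4\beta\delta\,w_{X,z}\quad\text{on }Z.$$

*Proof.* Suppose not, and put $\mu_0=\mu_{\phi_0+a+h,z}$. For $l=1,\dots,L$, define successively
$$w_l=w_{(x_1,\dots,x_{l-1}),z},\qquad\eta_l=\inf_{x\in Z,\ w_l(x)>0}\frac{\mu_{l-1}(x)}{w_l(x)},\qquad\mu_l=\mu_{l-1}-\eta_lw_l,$$
and let $x_l$ be a cluster point of a minimizing sequence for $\eta_l$. Then $0\le\mu_l\le\mu_{l-1}$, and $0\le\eta_l<4\beta\delta$ by our supposition. Moreover $\mu_l/w_l\to0$ along a sequence converging to $x_l$.

With $X=(x_1,\dots,x_L)$, put
$$a'=a+I_{X,z}h+\Big(2\beta\delta w_{X,z}-\sum_l\eta_lw_l\Big)\mathbf e.$$
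Then $|a'|\le1/(2\lambda)+(4L+3)c\beta\delta\le1/\lambda$. By (3.1)–(3.3), $z$ is feasible for $\phi_0+a'$, and
$$0\le\mu_L\le\mu_{\phi_0+a',z}\le\mu_L+4\beta\delta w_{X,z}.$$
Since $\mu_L\le\mu_l$ and $w_{X,z}/w_l\to0$ at $x_l$, the point $z$ is degenerate for $\phi_0+a'$. This contradicts Definition 3.1. □

**Proposition 3.5.** *Let $\phi_0$ be a $\lambda$-model, $\|h\|_r\le\delta$, and $\|h_1\|_2,\|h_2\|_2\le\epsilon$ with $0<\epsilon\le\delta$. Then*
$$\mathbb D\big(\bar S_o(\phi_0+h+h_1),\,S_o(\phi_0+h+h_2)\big)\le\epsilon/\delta.$$

*Proof.* Let $z\in\bar S_o(\phi_0+h+h_1)$, and put $a_1=T_zh_1+2\beta\epsilon\|\cdot-z\|^2\mathbf e$. Then $|a_1|\le3c\beta\epsilon\le1/(2\lambda)$. Lemma 3.3 and (3.1)–(3.3) give $z\in W(\phi_0+a_1+h)$. Let $X$ be the list provided by Lemma 3.4. For $y\in Z$, define
$$b(y)=I_{X,y}h-2\beta\delta w_{X,y}\mathbf e,\qquad a_2(y)=T_yh_2-3\beta\epsilon\|\cdot-y\|^2\mathbf e.$$
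By (3.1)–(3.3),
$$\mu_{\phi_0+a_1+b(z),z}\ge\mu_{\phi_0+a_1+h,z}-4\beta\delta w_{X,z}\ge0,$$
so $z\in W(\phi_0+a_1+b(z))$.

Both the norm and the Lipschitz constant of $y\mapsto a_2(y)+b(y)$ are at most $7c\beta\delta\le1/(2\lambda)$. Hence $\Gamma(y)=W(\phi_0+a_2(y)+b(y))$ is $\frac12$-Lipschitz, and
$$d(z,\Gamma(z))\le\lambda|a_1-a_2(z)|\le7c\beta\lambda\epsilon.$$
Lemma 2.2 gives a fixed point $z'$ with $\|z-z'\|\le14c\beta\lambda\epsilon\le\epsilon/\delta$.

Now apply (3.1)–(3.3) at $z'$. The point $z'$ is feasible for $\phi_0+h+h_2$, and
$$\mu_{\phi_0+h+h_2,z'}(x)\ge\mu_{\phi_0+a_2(z')+b(z'),z'}(x)+\beta\epsilon\|x-z'\|^2\ge\beta\epsilon\|x-z'\|^2.$$
Every other feasible point is thus strictly worse than $z'$ in some objective, so $z'$ is Pareto optimal. □

### 3.2 Stationary points

**Proposition 3.6.** *In case (S), let $\phi_0$ be a $\lambda$-model and $\|h\|_2,\|h'\|_2\le\delta$. Then $S_s(\phi_0+h)$ is compact, it is nonempty if $\phi_0+h$ is feasible, and*
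$$\mathbb H(S_s(\phi_0+h),S_s(\phi_0+h'))\le2c\lambda\|h-h'\|_1.$$

*Proof.* Let $|a|<1/\lambda$ and $\phi_0+a=(f,g)$. The mapping $b\mapsto\{z\in Z:g(z)+b\in K\}$ is Lipschitz near $0$. Its graph is the preimage of $Z\times K$ under the diffeomorphism $(b,z)\mapsto(z,g(z)+b)$. So the normals to the graph at $(0,z)$ are the pairs $(\nu,\nabla g(z)\nu+\zeta)$ with $\nu\in\mathcal N_K(g(z))$ and $\zeta\in\mathcal N_Z(z)$.

By the Mordukhovich criterion [21, Theorem 9.40], no nonzero normal has a vanishing second component. Thus, at every feasible $z$,
$$\nu\in\mathcal N_K(g(z)),\quad0\in\nabla g(z)\nu+\mathcal N_Z(z)\quad\Longrightarrow\quad\nu=0.\tag{3.5}$$
The multipliers in (2.2) are therefore bounded, since an unbounded sequence would violate (3.5) after normalization. It follows that $S_s(\phi_0+a)$ is closed.

Condition (2.2) involves only values and first derivatives at $z$. Hence $S_s(\phi_0+h)$ is the fixed point set of the $\frac12$-Lipschitz mapping $\Gamma(y)=S_s(\phi_0+T_yh)$, and it is compact. If $z\in S_s(\phi_0+h')$, then $z\in S_s(\phi_0+T_zh')$, so $d(z,\Gamma(z))\le c\lambda\|h-h'\|_1$. Lemma 2.2 and symmetry give the estimate.

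Finally, if $z$ is feasible for $\phi_0+h$, it is feasible for $\phi_0+T_zh$, so $\mathcal F(\phi_0)\ne\emptyset$. By (3.5) and [21, Theorems 6.12 and 6.14], a minimizer of the first objective over $\mathcal F(\phi_0)$ is M-stationary. The estimate with $h'=0$ then shows $S_s(\phi_0+h)\ne\emptyset$. □

### 3.3 First order expansion

Besides Lipschitz estimates, the expansion needs a locality property: each small piece of the solution set is determined by the data near finitely many points.

**Definition 3.7.** Data $\phi\in C^{r+1}$ are *$\Lambda$-stable* if every $\psi$ with $\|\psi-\phi\|_{r+1}\le1/\Lambda$ has the following two properties.

(a) The set $\bar S(\psi)$ is compact, and nonempty if $\psi$ is feasible. Whenever $\|\psi'-\phi\|_2\le1/\Lambda$, both $S(\psi')$ and $\bar S(\psi')$ lie within Hausdorff distance $\Lambda\|\psi-\psi'\|_j$ of $\bar S(\psi)$.

(b) To each $y\in\bar S(\psi)$ there corresponds a set $Z_y\subset Z$, with one point in case (S) and at most $L$ points in case (O), as follows. For every open $V\supset Z_y$ there is $\rho>0$ such that
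$$\bar S(\psi_1)\cap\mathcal B(y,\rho)=\bar S(\psi_2)\cap\mathcal B(y,\rho)$$
whenever $\psi_1=\psi_2$ on $V$ and $\|\psi_1-\psi\|_1,\|\psi_2-\psi\|_1\le\rho$.

Data are *stable* if they are $\Lambda$-stable for some $\Lambda$. This is an open condition in $C^{r+1}$.

**Proposition 3.8.** *There is an integer $k\ge\max\{4,r+1\}$, depending only on $n,s,m$, such that the following holds. For each $\phi\in C^k$ there is $C$ such that, for all $\Lambda\ge1$, the set of $a\in\mathcal P$ with $|a|\le1$ for which $\phi+a$ is not $\Lambda$-stable has outer measure at most $C\Lambda^{-1/3}$. In particular, $\phi+a$ is stable for almost every $a\in\mathcal P$.*

*Proof.* Put $B=\|\phi\|_1+\max_{|a|\le1}\|a\|_1+2$, and let $\lambda\ge1$. Since $\delta$ is a constant multiple of $\lambda^{-2}$, (2.1) provides a polynomial $p$ with $\|\phi-p\|_{r+1}\le\delta/2$ and degree at most $D\le C\lambda^{2/(k-r-1)}$.

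The graphs of the mappings in Definition 3.1, with $p$ in place of $\phi_0$, and the set in Lemma 3.2 have complexity $(n_0,n_1,CD)$. Here $n_0$ depends only on $n,s,m$, and $n_1$ depends also on $Z$. Take $k=r+1+6\gamma$, with $\gamma$ from Lemma 2.1. Then $\phi_0=p+a$ is a $\lambda$-model for all $|a|\le1$ outside a set of measure at most $CD^\gamma/\lambda\le C\lambda^{-2/3}$.

For such $a$, we claim that $\phi+a$ is $\Lambda$-stable with $\Lambda=4B/\delta=56Lc^2B^2\lambda^2$. This proves the bound, since small values of $\Lambda$ are covered by enlarging $C$. The last assertion follows by covering $\mathcal P$ with countably many cubes.

For $\psi,\psi'$ as in Definition 3.7, we have $\|\psi-\phi_0\|_{r+1}\le\delta$, $\|\psi'-\phi_0\|_2\le\delta$ and $\|\psi'-\psi\|_2\le\delta/2$. In case (S), property (a) is Proposition 3.6, and (b) holds with $Z_y=\{y\}$.

In case (O), compactness follows from Lemma 3.3, and a minimizer of the first objective is weakly Pareto optimal. Apply Proposition 3.5 with $(h_1,h_2)=(0,\psi'-\psi)$ and $(\psi'-\psi,0)$, and let $\epsilon\downarrow\|\psi'-\psi\|_2$. This gives (a) for the Pareto sets with constant $1/\delta$, and hence for the fronts with constant $B/\delta+1$.

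For (b), write $\psi=(f,g)$, and let $y=z$ or $y=f(z)$ with $z\in\bar S_o(\psi)$. Let $Z_y$ be the zero set of $\mu_{\psi,z}$ in $Z$. By Lemma 3.4 it has at most $L$ points. On $Z\setminus V$ the function $\mu_{\psi,z}$ is bounded away from zero.

Suppose that $z'\in W(\psi_1)$ represents a point of $\bar S(\psi_1)\cap\mathcal B(y,\rho)$. For small $\rho$, its objective vector is close to $f(z)$, so $\mu_{\psi_1,z'}$ and $\mu_{\psi_2,z'}$ are positive on $Z\setminus V$. As $\mu_{\psi_1,z'}(z')=0$, we have $z'\in V$, and the two functions agree on $Z\cap V$. Thus $z'\in W(\psi_2)$, with the same objective vector. Lemma 3.3 and symmetry give (b). □

**Definition 3.9.** Feasible $\Lambda$-stable data $\phi$ are *regular* if there are points $x_1,x_2,\dots$ and linear functionals $\ell_1,\ell_2,\dots$ on $C^2$ with the following properties.

(a) Each $\ell_i(h)$ is a finite linear combination of values of $h$ and of its derivatives up to order $j$ at points of $Z$, and
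$$\Psi(h):=\sup_i|\ell_i(h)|\le\Lambda\|h\|_j.$$

(b) For $h\in C^3$, as $t\downarrow0$,
$$d(x_i,S(\phi+th))=d(x_i,S(\phi))+t\ell_i(h)+o(t).\tag{3.6}$$

(c) As $\|h\|_3+\|h'\|_3\to0$,
$$\mathbb H\big(S(\phi+h),S(\phi+h')\big)=\Psi(h-h')+o(\|h\|_3+\|h'\|_3).\tag{3.7}$$

When $\phi=\phi_P$, formula (3.7) identifies $\Psi(\phi_Q-\phi_{Q'})$ as the leading term of $\mathbb H(S(Q),S(Q'))$ for measures whose data are $C^3$-close to $\phi_P$.

**Theorem 3.10.** *In case (S) or (O), let $\phi\in C^k$ with $k$ as in Proposition 3.8. For almost every $a\in\mathcal P$, the data $\phi+a$ are either infeasible or regular.*

*Proof.* *Choice of $a$.* Let $\mathcal U$ be the open set of $a$ for which $\phi+a$ is stable and feasible. By Proposition 3.8, it suffices to consider almost every $a\in\mathcal U$.

The function $u(x,a)=d(x,\bar S(\phi+a))$ is $1$-Lipschitz in $x$. It is locally Lipschitz in $a\in\mathcal U$, uniformly in $x$. By the theorems of Rademacher and Fubini, there is a dense sequence $(x_i)$ such that, for almost every $a$, $u$ is differentiable at every $(x_i,a)$.

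Fix such an $a$ at which, in addition, Lemma 2.3 holds for the family $\{u(x_i,\cdot):x_i\in U\}$ for every open ball $U$ with rational centre and radius. From now on write $\phi$ for $\phi+a$, and put $u^t_h(x)=d(x,\bar S(\phi+th))$. Differentiability in $x$ implies that each $x_i$ has a unique nearest point $y_i$ in $\bar S(\phi)$.

*Reduction to polynomial directions.* Let $y\in\bar S(\phi)$, $h\in C^2$ and $\eta>0$. Choose $q\in\mathcal P$ with the same derivatives as $h$, up to order $j$, on $Z_y$.

Let $\chi$ be a smooth cutoff equal to one on the $\theta$-neighborhood $V$ of $Z_y$ and to zero outside the $2\theta$-neighborhood, with derivatives of order $i$ of size $O(\theta^{-i})$. Taylor's formula gives $\|\chi(h-q)\|_j\to0$ as $\theta\to0$. Fix $\theta$ so that this norm is at most $\eta/\Lambda$. Put $\tilde h=q+\chi(h-q)$, and take $\rho$ from Definition 3.7(b).

For small $t$, the sets $\bar S(\phi+th)$ and $\bar S(\phi+t\tilde h)$ agree in $\mathcal B(y,\rho)$. Both converge to $\bar S(\phi)$, and the second is within $\eta t$ of $\bar S(\phi+tq)$. Consequently
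$$|u^t_h(x)-u^t_q(x)|\le\eta t\quad\text{for all small }t>0.\tag{3.8}$$
This holds uniformly in $x\in\mathcal B(y,\rho/4)$, and also for any fixed $x$ whose unique nearest point in $\bar S(\phi)$ is $y$. Indeed, in both situations the distances from $x$ to the first two sets are determined inside $\mathcal B(y,\rho)$.

*The functionals.* Apply (3.8) with $x=x_i$ and $y=y_i$. Since $\eta$ is arbitrary,
$$\ell_i(h):=\lim_{t\downarrow0}t^{-1}\big(u_h^t(x_i)-u_h^0(x_i)\big)$$
exists and equals $\partial_au(x_i,a)\,q$. We can choose $q$ to depend linearly on the derivatives of $h$ on $Z_{y_i}$, so $\ell_i$ has the required form. Stability gives $|\ell_i(h)|\le\Lambda\|h\|_j$.

*Fixed directions.* We show that, for $h,h'\in C^2$,
$$\mathbb H\big(\bar S(\phi+th),\bar S(\phi+th')\big)=t\Psi(h-h')+o(t).\tag{3.9}$$
The left side is at least $|u_h^t(x_i)-u_{h'}^t(x_i)|$ for each $i$, which gives the lower bound.

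For the upper bound, fix $\eta>0$. Each $y\in\bar S(\phi)$ lies in a rational ball $U$ on which (3.8) holds uniformly for $h$ and $h'$, with some $q,q'\in\mathcal P$. For $x_i\in U$ it follows that $|\ell_i(h-q)|\le\eta$ and $|\ell_i(h'-q')|\le\eta$. Lemma 2.3 and the density of $(x_i)$ yield
$$\sup_{x\in U}|u_h^t(x)-u_{h'}^t(x)|\le t\sup_{x_i\in U}|\ell_i(q-q')|+2\eta t+o(t)\le t\Psi(h-h')+4\eta t+o(t).$$
Finitely many of these balls cover $\bar S(\phi)$, and for small $t$ they cover both perturbed sets. The Hausdorff distance is the supremum of $|u_h^t-u_{h'}^t|$ over the union of those two sets. This proves (3.9).

*Uniformity.* By the Arzelà–Ascoli theorem, $\{h\in C^3:\|h\|_3\le1\}$ has a finite $\eta$-net for $\|\cdot\|_2$, which we may take to consist of polynomials. If $p$ is a net element within $\eta$ of $h$, stability gives
$$\mathbb H\big(S(\phi+th),\bar S(\phi+tp)\big)\le\Lambda\eta t$$
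for all $t$ below a bound independent of $h$. Also $\Psi(h-p)\le\Lambda\eta$. Apply (3.9) to the finitely many pairs of net elements and let $\eta\to0$. This gives (3.7). The same approximation gives (3.6), since $\mathbb H(S(\phi),\bar S(\phi))=0$. □

## 4 Empirical Probability Measure

Let $\xi^1,\dots,\xi^N$ be independent with law $P$, and put
$$h^N=\frac1N\sum_{l=1}^N\phi(\cdot,\xi^l)-\phi_P.$$
The SAA solution set is $S(P^N)=S(\phi_P+h^N)$. Where measurability is in doubt, probabilities are outer probabilities.

**Assumption 4.1.** The integrand $\phi(z,\xi)$ is measurable in $\xi$ and of class $C^k$ in $z$, with $k$ as in Proposition 3.8. Its derivatives of orders $0,\dots,k$ are bounded on $O$ by a measurable $\kappa(\xi)$ with $\mathbb E_P[e^{t\kappa}]<\infty$ for some $t>0$.

Under this assumption $\phi_P\in C^k$, and derivatives commute with expectations. Adding $a\in\mathcal P$ to the integrand preserves the assumption.

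**Lemma 4.2.** *Under Assumption 4.1 there are $C,c_1>0$ such that $\operatorname{Prob}\{\|h^N\|_3>\epsilon\}\le Ce^{-c_1N\epsilon^2}$ for all $N$ and $0<\epsilon\le1$.*

*Proof.* Let $F$ be a partial derivative of order at most three of a component of $h^N$. Choose $2^{-l}$-nets of $Z$ with $O(2^{ln})$ points, and let $z_l$ be a point of the $l$-th net nearest to $z$. Then
$$F(z)=F(z_0)+\sum_{l\ge1}\big(F(z_l)-F(z_{l-1})\big).$$
The term of index $l$ is one of $O(2^{2ln})$ averages of independent centered variables, each dominated by $3\cdot2^{-l}(\kappa+\mathbb E\kappa)$. By Bernstein's inequality, each average exceeds $(l+1)2^{-l}\epsilon$ in absolute value with probability at most $2e^{-c_2(l+1)N\epsilon^2}$. A union bound gives $\operatorname{Prob}\{\sup_Z|F|>4\epsilon\}\le Ce^{-c_2N\epsilon^2}$ once $N\epsilon^2$ exceeds a constant. The remaining cases are covered by enlarging $C$. □

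When $\phi_P$ is regular, define
$$Y_i=\ell_i\big(\phi(\cdot,\xi)-\phi_P\big),\qquad\sigma^2=\sup_i\mathbb E_P[Y_i^2]<\infty,\qquad\mathbb M=\sup_i|\mathbb G_i|,$$
where $(\mathbb G_i)$ is a centered Gaussian sequence with the same covariance as $(Y_i)$. We read $1/\sigma^2$ as $\infty$ if $\sigma=0$.

**Theorem 4.3.** *Let Assumption 4.1 hold, and let $S$ be as in case (S) or (O). Suppose that $\phi_P$ is regular. By Theorem 3.10, this is so after almost any $a\in\mathcal P$ is added to the integrand, provided the resulting problem is feasible. Put $\mathbb H_N=\mathbb H(S(P^N),S(P))$.*

(i) *There are $C,c_3>0$ with $\operatorname{Prob}\{\mathbb H_N>\epsilon\}\le Ce^{-c_3N\epsilon^2}$ for all $N$ and $0<\epsilon\le1$.*

(ii) *$\mathbb M$ is finite almost surely, and $\sqrt N\,\mathbb H_N\to\mathbb M$ in distribution.*

(iii) *As $\epsilon\to0$ and $N\epsilon^2\to\infty$,*
$$\frac1{N\epsilon^2}\log\operatorname{Prob}\{\mathbb H_N>\epsilon\}\longrightarrow-\frac1{2\sigma^2}.$$

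*Proof.* Stability gives $\mathbb H_N\le\Lambda\|h^N\|_3$ when $\|h^N\|_3\le1/\Lambda$. So (i) follows from Lemma 4.2.

Put $\Psi_J=\max_{i\le J}|\ell_i|$. These seminorms are $\Lambda$-Lipschitz for $\|\cdot\|_2$ and increase to $\Psi$. They therefore converge uniformly on $\|\cdot\|_3$-bounded sets. Combining this with (3.7), for any $R,\eta>0$, all large $J$ and all small $t>0$,
$$\big|\mathbb H(S(\phi_P+h),S(\phi_P+h'))-\Psi_J(h-h')\big|\le\eta t\quad\text{if }\|h\|_3,\|h'\|_3\le Rt.\tag{4.1}$$

(ii) Note that $\ell_i(h^N)$ is the sample mean of $Y_i$. The multivariate central limit theorem gives $\sqrt N\Psi_J(h^N)\to\max_{i\le J}|\mathbb G_i|$ in distribution. By Lemma 4.2, $\sqrt N\|h^N\|_3$ is bounded in probability. Hence these maxima are tight, uniformly in $J$, and their increasing limit $\mathbb M$ is finite.

Apply (4.1) with $t=N^{-1/2}$, $h=h^N$ and $h'=0$. For large $R$, $J$ and $N$, the variables $\sqrt N\mathbb H_N$ and $\sqrt N\Psi_J(h^N)$ differ by at most $\eta$ with probability at least $1-\eta$. This proves (ii).

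(iii) We use the scalar moderate deviation theorem [8, Theorem 3.7.1]. It states that the sample mean $\bar Y$ of a centered variable with variance $v>0$ and a finite exponential moment of $|Y|$ satisfies $\log\operatorname{Prob}\{|\bar Y|>\epsilon\}\sim-N\epsilon^2/(2v)$ in the stated regime. With $\sigma_J^2=\max_{i\le J}\mathbb E_P[Y_i^2]$, it follows that for each $\theta>0$,
$$\frac1{N\epsilon^2}\log\operatorname{Prob}\{\Psi_J(h^N)>\theta\epsilon\}\to-\frac{\theta^2}{2\sigma_J^2}.\tag{4.2}$$
Let $0<\eta<1$. Lemma 4.2 and (4.1) with $t=\epsilon$ give, for large $J$ and small $\epsilon$,
$$\begin{aligned}\operatorname{Prob}\{\mathbb H_N>\epsilon\}&\le\operatorname{Prob}\{\Psi_J(h^N)>(1-\eta)\epsilon\}+Ce^{-c_1R^2N\epsilon^2},\\ \operatorname{Prob}\{\mathbb H_N>\epsilon\}&\ge\operatorname{Prob}\{\Psi_J(h^N)>(1+\eta)\epsilon\}-Ce^{-c_1R^2N\epsilon^2}.\end{aligned}$$
If $\sigma=0$, the first probability on the right vanishes, and we let $R\to\infty$. Otherwise choose $R$ with $c_1R^2>4/\sigma^2$, and $J$ so large that also $\sigma_J^2>\sigma^2/2$. The exponential terms are then negligible in comparison with (4.2). Let $J\to\infty$ and $\eta\to0$. □

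We next show that no other use of the sample does better. An *estimator* is a nonempty set $\hat S^N$, determined by the sample, whose distance function is measurable. For this purpose an empty SAA set is replaced by a fixed point.

Let $\mathcal V$ be the space of bounded measurable functions $v$ with $\mathbb E_P[v]=0$. When $\sup|v|<1$, let $Q_v$ have density $1+v$ with respect to $P$. Call an estimator *consistent* if, for all $v$ with $\sup|v|$ sufficiently small, $\mathbb H(\hat S^N,S(Q_v))\to0$ in probability under $Q_v$. SAA is consistent: we have $\|\phi_{Q_v}-\phi_P\|_{r+1}\le\sup|v|\,\mathbb E_P[\kappa]$, so stability applies, and Lemma 4.2 holds under $Q_v$.

**Theorem 4.4.** *Assume the conditions of Theorem 4.3.*

(i) *Every consistent estimator satisfies*
$$\liminf_{\epsilon\downarrow0}\liminf_{N\to\infty}\frac1{N\epsilon^2}\log\operatorname{Prob}\{\mathbb H(\hat S^N,S(P))>\epsilon\}\ge-\frac1{2\sigma^2}.$$

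(ii) *Let $\Phi:[0,\infty]\to[0,1]$ be continuous and nondecreasing. Every estimator satisfies*
$$\sup_I\liminf_{N\to\infty}\max_{v\in I}\mathbb E_{Q_{v/\sqrt N}}\Big[\Phi\Big(\sqrt N\,\mathbb H\big(\hat S^N,S(Q_{v/\sqrt N})\big)\Big)\Big]\ge\mathbb E[\Phi(\mathbb M)],$$
*where $I$ runs over the finite subsets of $\mathcal V$.*

*SAA attains both bounds.*

*Proof.* For $v\in\mathcal V$ we have $\phi_{Q_{tv}}=\phi_P+th_v$, where $h_v=\mathbb E_P[v(\xi)\phi(\cdot,\xi)]$. By Definition 3.9(a), $\ell_i(h_v)=\mathbb E_P[vY_i]$.

(i) We follow Bahadur's change of measure [3]. We may assume $\sigma>0$. Given $0<\sigma'<\sigma$, choose $i$ and $v\in\mathcal V$ with $\mathbb E_P[v^2]=1$ and $\mathbb E_P[vY_i]>\sigma'$. For small $\epsilon$ and $t=\epsilon/\sigma'$, formula (3.6) gives $\mathbb H(S(Q_{tv}),S(P))>\epsilon$.

By consistency, the event $\{\mathbb H(\hat S^N,S(P))>\epsilon\}$ has probability tending to one under $Q_{tv}$. The law of large numbers for the log-likelihood ratio then gives
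$$\liminf_{N\to\infty}\frac1N\log\operatorname{Prob}\{\mathbb H(\hat S^N,S(P))>\epsilon\}\ge-\mathbb E_P[(1+tv)\log(1+tv)]=-\frac{t^2}2+O(t^3).$$
Divide by $\epsilon^2$, and let $\epsilon\to0$ and $\sigma'\to\sigma$. SAA attains the bound by Theorem 4.3(iii).

(ii) The path $t\mapsto Q_{tv}$ has score $v$, and $\mathcal V$ is dense among centered square integrable functions. By (3.6), the functional $Q\mapsto(d(x_i,S(Q)))_{i\le J}$ is differentiable along these paths, with efficient influence function $(Y_i)_{i\le J}$.

The local asymptotic minimax theorem [22, Theorem 25.21] bounds the local minimax risk of any estimator of this vector from below, for every loss with closed, convex, symmetric sublevel sets. The bound is the expected loss of $(\mathbb G_i)_{i\le J}$. Apply it to the estimator $(d(x_i,\hat S^N))_{i\le J}$ and the loss $\Phi(|\cdot|)$. Since
$$\mathbb H(\hat S^N,S(Q))\ge\max_{i\le J}|d(x_i,\hat S^N)-d(x_i,S(Q))|,$$
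the left side in (ii) is at least $\mathbb E[\Phi(\max_{i\le J}|\mathbb G_i|)]$. Let $J\to\infty$.

Finally, under $Q_{v/\sqrt N}$ the variable $\sqrt N\|h^N\|_3$ remains bounded in probability, by contiguity. Le Cam's third lemma gives $(\ell_i(\sqrt Nh^N-h_v))_{i\le J}\to(\mathbb G_i)_{i\le J}$ in distribution. Repeat the proof of Theorem 4.3(ii) with $h'=h_v/\sqrt N$ in (4.1). The scaled SAA error converges to $\mathbb M$ under each of these sequences of measures, so equality holds for SAA. □

**Remark 4.5.** The generalized equation assumed to be metrically regular in [16, Theorem 4.2] contains the equations
$$\alpha_1^T\alpha_2=0,\qquad u\circ\alpha_1=0,\qquad v\circ\alpha_2=0,$$
where $\alpha_1,\alpha_2\ge0$ are slack variables for $G,H$ and $\circ$ is the componentwise product. For $m\ge1$ that assumption always fails. If the sign restrictions are part of the mapping, its component $\alpha_1^T\alpha_2$ takes no negative value.

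If they are not, metric regularity requires the gradients of these $2m+1$ functions to be independent. Where $\alpha_{1i}>0$, we have $\alpha_{2i}=0$, so the gradients of $\alpha_{1i}\alpha_{2i}$ and $v_i\alpha_{2i}$ are both multiples of the gradient of $\alpha_{2i}$. The case $\alpha_{2i}>0$ is symmetric. Where both slacks vanish, $\alpha_{1i}\alpha_{2i}$ has zero gradient. Hence either one of the last $2m$ gradients vanishes, or the first is a combination of them.

**Remark 4.6.** (i) The exceptional set cannot be dropped. Take $Z=[-1,1]^2$, $f=\xi z_1$, $G=1$ and $H=z_2$, with $\xi$ standard normal. Then $S_s(P)=S_o(P)=[-1,1]\times\{0\}$, while each SAA set is almost surely one endpoint of this segment. Thus $\mathbb H_N=2$ for every $N$. The example also shows that the lower semicontinuity of $S_o$ stated in [16, Theorem 3.5], read in the usual sense, needs a further hypothesis.

(ii) For $m\ge1$ and $S\in\{S_s,S_o,\bar S_o\}$, the seminorm $\Psi$ is never zero. Let $h$ add the constant $1$ to $G_1$ and to $H_1$. Then $\min\{G_1,H_1\}$ equals $0$ on $S(\phi)$ and $-t$ on $S(\phi+th)$, so $\Psi(h)\ge1/\|\phi\|_1$. In particular, $\sigma>0$ whenever the integrand contains an independent nonconstant noise term in this direction.

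## References

[1] L. Ambrosio and B. Kirchheim, Rectifiable sets in metric and Banach spaces, *Math. Ann.* 318 (2000) 527–555.

[2] T. Bagby, L. Bos and N. Levenberg, Multivariate simultaneous approximation, *Constr. Approx.* 18 (2002) 569–577.

[3] R.R. Bahadur, On the asymptotic efficiency of tests and estimates, *Sankhyā* 22 (1960) 229–252.

[4] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[5] H. Bonnel and J. Collonge, Stochastic optimization over a Pareto set associated with a stochastic multi-objective optimization problem, *J. Optim. Theory Appl.* 162 (2014) 405–427.

[6] A. Daniilidis and D. Drusvyatskiy, Sweeping by a tame process, *Ann. Inst. Fourier* 67 (2017) 2201–2223.

[7] A. Daniilidis and C.H.J. Pang, Continuity and differentiability of set-valued maps revisited in the light of tame geometry, *J. London Math. Soc.* 83 (2011) 637–658.

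[8] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[9] J.C. Duchi and F. Ruan, Asymptotic optimality in stochastic optimization, *Ann. Statist.* 49 (2021) 21–48.

[10] J. Fliege and H. Xu, Stochastic multiobjective optimization: sample average approximation and applications, *J. Optim. Theory Appl.* 151 (2011) 135–162.

[11] P. Kergin, A natural interpolation of $C^K$ functions, *J. Approx. Theory* 29 (1980) 278–293.

[12] A.J. King and R.T. Rockafellar, Asymptotic theory for solutions in statistical estimation and stochastic programming, *Math. Oper. Res.* 18 (1993) 148–162.

[13] B. Kirchheim, Rectifiable metric spaces: local structure and regularity of the Hausdorff measure, *Proc. Amer. Math. Soc.* 121 (1994) 113–123.

[14] Y. Li, L. Wang and X. Chen, An adaptive projected-gradient algorithm for sample-average approximations of stochastic multi-objective optimization, arXiv:2609.02722, 2026.

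[15] G.-H. Lin, D. Zhang and Y.-C. Liang, Stochastic multiobjective problems with complementarity constraints and applications in healthcare management, *European J. Oper. Res.* 226 (2013) 461–470.

[16] Y. Liu and Y.-C. Liang, Stability analysis of stochastic multiobjective optimization problems with complementarity constraints, *Pacific J. Optim.* 12 (2016) 861–876.

[17] Y. Liu, W. Römisch and H. Xu, Quantitative stability analysis of stochastic generalized equations, *SIAM J. Optim.* 24 (2014) 467–497.

[18] A. Lovison and F. Pecci, Hierarchical stratification of Pareto sets, arXiv:1407.1755, 2014.

[19] I. Molchanov, A limit theorem for solutions of inequalities, *Scand. J. Statist.* 25 (1998) 235–242.

[20] S.B. Nadler, Multi-valued contraction mappings, *Pacific J. Math.* 30 (1969) 475–488.

[21] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, 1998.

[22] A.W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

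[23] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.* 264 (1983) 495–515.
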